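# Streaming Robust PCA: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the guarantee of Shi and Niranjan [2017] for recovering a unit vector $u$ from a stream $x_t=uz_t+s_t$ with sparse corruptions $s_t$. Their main theorem is false as printed, so it cannot be proved at its full stated strength. We give a short, self-contained proof after changing one hypothesis, the number of thresholding steps per sample. The algorithm, data assumptions, accuracy, sample complexity and $O(n)$ memory are unchanged. Two counterexamples show that a change is necessary. They also show that, for random signs with one corrupted entry per sample, our number of steps is optimal up to a constant factor.

## 1 Introduction

Streaming robust PCA asks for the principal direction of sparsely corrupted samples, each of which is seen once. Shi and Niranjan [2017] clean each sample by $\mathcal T$ rounds of hard thresholding, and take one power step on each of $H$ blocks of $B$ samples. Their Theorem 3.1 asserts that the last iterate is accurate. We examine what their assumptions imply and find a much shorter analysis.

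### 1.1 Our Contribution

The starting point is that their sparsity assumption forces the first block to be uncorrupted. The first power step therefore finds $\pm u$ exactly, and it remains only to bound how far later steps can drift. This has two consequences.

1. **A short proof.** Drift is controlled by a deterministic inequality and one scalar tail bound. We need no covariance concentration, quantitative initialization estimate or nonlinear recursion, and we import no lemma from earlier work.
2. **A necessary correction.** The drift does occur. With the printed parameters the algorithm reaches the required accuracy but can lose it again. We give a condition on $\mathcal T$ that prevents this.

### 1.2 Related work

**PCA:** The block power method was analyzed for streams by Mitliagkas et al. [2013], whose lemmas the original proof uses. Hardt and Price [2014] simplified that analysis by treating each update as a power step with a deterministic perturbation bound. We take the same view.

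**Robust PCA:** The closest work is Shi and Niranjan [2017], and we know of no other proof or correction of their theorem. Our thresholding induction is a compressed form of their Lemma 6.2, whose idea goes back to Netrapalli et al. [2014]. Vaswani and Guo [2016] study PCA with noise that is correlated with the signal, which is the effect behind our second counterexample. Narayanamurthy and Vaswani [2017] prove online guarantees for another algorithm, assuming that most outliers are large and that no coordinate is corrupted too often. In one-bit compressed sensing, Mazumdar and Mukherjee [2026] exhibit a similar gap between reaching an accuracy and keeping it.

## 2 Problem Setup

### 2.1 Model

We observe $x_t=uz_t+s_t\in\mathbb R^n$ for $1\le t\le BH$, where $n\ge2$, $\|u\|_2=1$ and the $s_t$ are deterministic. The $z_t$ are i.i.d. with mean $0$, variance $1$ and $\kappa=\mathbb E z_t^4<\infty$. This includes both models of the original paper: standard Gaussians ($\kappa=3$) and variables bounded by $Z_{\max}$ ($\kappa\le Z_{\max}^2$).

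### 2.2 Notations and Assumptions

Epoch $h$ consists of the times $B(h-1)<t\le Bh$. It produces a unit vector $u_h$ with error $\alpha_h=1-(u^\top u_h)^2$. Let $d_h$ be the largest number of nonzero entries of any $s_t$ in epoch $h$, and let $d=\max_h d_h$. We write $b_1$ for the first basis vector.

The assumptions are those of Shi and Niranjan.

1. $\|u\|_\infty\le\mu/\sqrt n$ (so $\mu\ge1$) and $\|s_t\|_\infty\le s_{\max}/\sqrt n$.
2. For all $t$ and $h$, reading $1/0$ as $\infty$,

$$
|z_t|\le Z_{\max},\qquad d_h<\min\left(\frac{n}{100(\mu^2+3\mu n\alpha_{h-1})},\ \frac{1}{250Z_{\max}^2\sqrt{\alpha_{h-1}}}\right).\tag{1}
$$

Condition (1) involves random quantities. We assume that it holds throughout the run with probability at least $1-\delta$, where $\delta<1/2$. The original proof uses it outright, which is the case $\delta=0$. Allowing $\delta>0$ gives a meaning to $Z_{\max}$ for Gaussian $z_t$.

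### 2.3 Algorithm

The map $\mathrm{Thresh}_\zeta$ sets every entry of magnitude at most $\zeta$ to zero. In epoch $h$ the thresholds are

$$
\zeta^\tau=2Z_{h-1}+\frac{10^{-\tau}s_{\max}}{5\sqrt n},\qquad 
Z_{h-1}=Z_{\max}\Big(\alpha_{h-1}\frac{\mu}{\sqrt n}+\sqrt{\alpha_{h-1}(1-\alpha_{h-1})}\Big).
$$

As in the original analysis, they depend on the true error $\alpha_{h-1}$.

**Algorithm 1** (Shi and Niranjan). Fix $\mathcal T\ge1$ and draw $u_0$ uniformly from the unit sphere, independently of the data. For $h=1,\dots,H$:

1. For each $t$ in epoch $h$, set $\hat s_t^0=0$ and compute, for $\tau=1,\dots,\mathcal T$,
$$\hat s_t^\tau=\mathrm{Thresh}_{\zeta^\tau}\big(x_t-u_{h-1}u_{h-1}^\top(x_t-\hat s_t^{\tau-1})\big).$$
2. Accumulate $u_h'=\frac1B\sum_t y_ty_t^\top u_{h-1}$, where $y_t=x_t-\hat s_t^{\mathcal T}$.
3. Set $u_h=u_h'/\|u_h'\|_2$. (If $u'_h=0$, keep $u_h=u_{h-1}$.)

We write $e_t^\tau=s_t-\hat s_t^\tau$ and $e_t=e_t^{\mathcal T}$, so that $y_t=uz_t+e_t$.

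## 3 Analysis

The *printed claim* is that, for certain constants $C,C_1,C_5$, one has $\alpha_H\le\epsilon$ with probability at least $1-6C$ whenever

$$
B\ge\frac{32Cn(\log H)^2}{\epsilon^2},\qquad H\ge C_5\log\frac n\epsilon\tag{2}
$$

and

$$
\mathcal T>\log_{10}\frac{C_1\sqrt n\,\log(H)\,s_{\max}}{\epsilon\sqrt B}.\tag{3}
$$

We keep (2) and replace (3). Put

$$
\eta=10^{-\mathcal T}s_{\max},\qquad K=\max\big(1,\ 30Z_{\max}\sqrt d\big).
$$

**Theorem 3.1.** *Assume the setting of Section 2. For all $B,H,\mathcal T\ge1$, with probability at least $1-\delta-He^{-B/(8\kappa)}$,*

$$
\alpha_1=0\qquad\text{and}\qquad\sqrt{\alpha_h}\le\eta K^{h-1}\quad(1\le h\le H).
$$

*In particular, for every $C>0$ there is $C_5=C_5(C,\kappa)$ with the following property. If $0<\epsilon<1$, if (2) holds, and if*

$$
\mathcal T\ge H\log_{10}K+\log_{10}\frac{s_{\max}}{\sqrt\epsilon},\tag{4}
$$

*then $\alpha_H\le\epsilon$ with probability at least $1-\delta-6C$.*

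Raising $\mathcal T$ costs running time but no samples or memory. Also, since $\alpha_1=0$, the printed parameters suffice if the run is stopped at the first $\epsilon$-accurate iterate.

**Proof outline:** We use one observation about the initialization and one lemma for each loop. The proofs are in Section 6.1.

**Lemma 3.1.** *The assumptions force $d_1=0$.*

### 3.1 Convergence of the Innermost Loop

Thresholding never alters a clean entry, and it leaves a small error on a corrupted one.

**Lemma 3.2.** *Suppose (1) holds in epoch $h$. For every $t$ in that epoch and $1\le\tau\le\mathcal T$, we have $\operatorname{Supp}(e_t^\tau)\subseteq\operatorname{Supp}(s_t)$ and $\|e_t^\tau\|_\infty\le2\zeta^\tau$.*

### 3.2 Concentration in the Middle Loop

The update is normalized, so we only need the signal in a block not to be too small.

**Lemma 3.3.** *In each epoch, $\Pr\big(\sum_tz_t^2<B/2\big)\le e^{-B/(8\kappa)}$.*

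### 3.3 Stability of the Outermost Loop

The last estimate is deterministic, so it allows $e_t$ to depend on $z_t$.

**Lemma 3.4.** *Suppose that in epoch $h$ condition (1) holds, $\sum_tz_t^2\ge B/2$ and $\alpha_{h-1}<1$. Then*

$$
\sqrt{\alpha_h}\le24Z_{\max}\sqrt{d_h\alpha_{h-1}}+\eta/5 .
$$

*If $d_h=0$, then $\alpha_h=0$.*

## 4 Counterexamples

This section is not needed for Theorem 3.1. It shows why (3) has to be replaced. Both examples have $n=400$, $s_{\max}=1$, $d=1$ and deterministic corruptions.

**Proposition 4.1.** *Fix $\mathcal T\ge1$. Let the $z_t$ be standard Gaussians with $Z_{\max}=2\sqrt{\log(BH)}$, or uniform signs with $Z_{\max}=1$. There are instances, one for each $B$ and each $H\ge2$, for which*

$$
\Pr\big(\text{(1) holds throughout and }\alpha_H>10^{-4\mathcal T-11}\big)\to1
$$

*as $B\to\infty$, uniformly in $H$.*

This refutes the printed claim for all constants $C_1,C_5>0$ and $0<C<1/6$. Indeed, under (2) the right side of (3) is at most $\log_{10}(C_1/\sqrt{32C})$. Fix $\mathcal T$ above this number, take the smallest $H$ and $B$ allowed by (2), and let $\epsilon\to0$. The original proof misses this case because its bound on Term-4 assumes that the remaining thresholding error is at most $Z_{h-1}$.

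One might hope that $\mathcal T$ of order $\log(1/\epsilon)$ is enough for every admissible $H$. It is not.

**Proposition 4.2.** *Let the $z_t$ be uniform signs with $Z_{\max}=1$, and let $H\ge6\mathcal T+2$. For every $B$ there is an instance in which (1) holds almost surely and $\alpha_H>10^{-9}$ with probability at least $1-2He^{-B/1250}$.*

Here the corruptions sit near the threshold, so the sign of $z_t$ decides whether they are removed. The original bound on Term-2 overlooks this by treating the $e_t$ as independent of the $z_t$.

For signs and $\epsilon\le10^{-9}$, the two propositions show that any guarantee valid for all large $B$ requires $\mathcal T=\Omega(H+\log(1/\epsilon))$. Since $K=30$ here, this matches (4) up to a constant factor.

## 5 Conclusion and Future Work

The theorem of Shi and Niranjan holds, with an elementary proof, once (3) is replaced by (4). Under their assumptions it says that the algorithm retains a direction learned from a clean first block. Learning from a stream that is corrupted from the start would need a different sparsity condition. We have not determined whether the factor $\log K$ in (4) is necessary, and we proved the need for growth in $H$ only for the bounded model.

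## 6 Appendix

Within epoch $h$ we abbreviate $w=u_{h-1}$, $\alpha=\alpha_{h-1}$, $Z=Z_{h-1}$ and $c=u^\top w$.

### 6.1 Proof of Theorem 3.1

*Proof.* By Lemma 3.3, with the stated probability (1) holds and $\sum_tz_t^2\ge B/2$ in every epoch. We work on this event. Since $\alpha_0<1$ almost surely, Lemmas 3.1 and 3.4 give $\alpha_1=0$.

Let $h\ge2$ and suppose $\sqrt{\alpha_{h-1}}\le\eta K^{h-2}$. If $\eta K^{h-1}\ge1$, there is nothing to prove. Otherwise $\alpha_{h-1}<1$, and Lemma 3.4 gives

$$
\sqrt{\alpha_h}\le\tfrac45K\cdot\eta K^{h-2}+\tfrac15\eta\le\eta K^{h-1}.
$$

For the second assertion, (4) gives $\eta K^{H-1}\le\sqrt\epsilon$. By (2), $He^{-B/(8\kappa)}\le He^{-4C(\log H)^2/\kappa}$, which tends to $0$ as $H\to\infty$. Since $H\ge C_5\log2$, it is at most $6C$ when $C_5$ is large enough. □

*Proof of Lemma 3.1.* Fix a unit vector $v\perp u$. By symmetry, $|u^\top u_0|\le|v^\top u_0|$ with probability $1/2$, and then $\alpha_0\ge1/2$. As $\delta<1/2$, some such outcome also satisfies (1), which gives $d_1<1/(300\mu\alpha_0)<1$. But $d_1$ is a nonrandom integer. □

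*Proof of Lemma 3.2.* Write $w=\pm(\sqrt{1-\alpha}\,u+\sqrt\alpha\,v)$ for a unit vector $v\perp u$. Then $u-cw=\alpha u-\sqrt{\alpha(1-\alpha)}\,v$, so (1) gives

$$
\|z_t(u-cw)\|_\infty\le Z,\qquad d_h\|w\|_\infty^2\le2d_h\Big(\frac{\mu^2}n+\alpha\Big)\le\frac1{50}.
$$

Suppose $e_t^{\tau-1}$ is supported in $\operatorname{Supp}(s_t)$ and $\|e_t^{\tau-1}\|_\infty\le5\zeta^{\tau-1}$. This is true of $e_t^0=s_t$. The vector thresholded in step $\tau$ is $s_t+r$, where

$$
r=z_t(u-cw)-ww^\top e_t^{\tau-1},\qquad\|r\|_\infty\le Z+\tfrac1{10}\zeta^{\tau-1}\le\zeta^\tau .
$$

Every entry outside $\operatorname{Supp}(s_t)$ is therefore set to zero. An entry $i$ that is kept has error $|r_i|\le\zeta^\tau$. An entry that is set to zero has error $|(s_t)_i|\le\zeta^\tau+|r_i|\le2\zeta^\tau$. This proves the claim for $\tau$ and continues the induction. □

*Proof of Lemma 3.3.* This is the usual Chernoff argument. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{-\lambda z_t^2}\le e^{-\lambda+\kappa\lambda^2/2}$ for $\lambda>0$. Markov's inequality bounds the probability by $e^{B(-\lambda+\kappa\lambda^2)/2}$. Take $\lambda=1/(2\kappa)$. □

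*Proof of Lemma 3.4.* If $d_h=0$, every $e_t$ vanishes by Lemma 3.2. Then $u_h'=\frac cB\big(\sum_tz_t^2\big)u\ne0$, so $\alpha_h=0$.

Let $d_h\ge1$. Now (1) gives $\alpha<1/300$, $\mu\le\sqrt n$ and $d_h<n/100$. In particular, $|c|>0.99$ and $Z\le Z_{\max}\sqrt{2\alpha}$. Collect the $z_t$ of the epoch in a vector $\mathbf z$ and the $e_t$ in the columns of a matrix $E$. By Lemma 3.2, $\|E\|_2\le\|E\|_F\le2\zeta^{\mathcal T}\sqrt{d_hB}$. Hence

$$
\gamma:=\frac{\|E\|_2}{\|\mathbf z\|_2}\le2\sqrt{2d_h}\Big(2Z_{\max}\sqrt{2\alpha}+\frac{\eta}{5\sqrt n}\Big)\le8Z_{\max}\sqrt{d_h\alpha}+\frac\eta{15}.
$$

It remains to show that $\sqrt{\alpha_h}\le3\gamma$, for which we may assume $\gamma\le1/3$. The vector $u_h'$ is a positive multiple of

$$
\frac{(u\mathbf z^\top+E)(u\mathbf z^\top+E)^\top w}{\|\mathbf z\|_2^2}=cu+g,\qquad\|g\|_2\le2\gamma+\gamma^2\le\tfrac73\gamma<|c|.
$$

So $u_h'\ne0$, and the line spanned by $u_h$ passes within $\|g\|_2$ of $cu$. The distance from $cu$ to this line is $|c|\sqrt{\alpha_h}$. Thus $\sqrt{\alpha_h}\le7\gamma/(3|c|)\le3\gamma$. □

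### 6.2 Proof of Proposition 4.1

*Proof.* Put $a=10^{-\mathcal T-2}$, so that $\zeta^\tau\ge\zeta^{\mathcal T}=2Z+a$. Take $u=(1,\dots,1)/20$ and $\mu=1$. Let $s_t=0$ before the last epoch and $s_t=ab_1$ throughout it.

The bound $|z_t|\le Z_{\max}$ always holds for signs. For Gaussians it holds for all $t$ with probability at least $1-2/(BH)$. On this event, Lemma 3.2 shows that the clean samples are unaltered. So $u_{H-1}=\pm u$ almost surely, and (1) holds in the last epoch because $1<4$.

In that epoch, the vector $(I-uu^\top)x_t=a(b_1-u/20)$ has no entry larger than $a$ in magnitude. Thus every $\hat s_t^\tau$ is zero. By the law of large numbers, in probability,

$$
\pm u_H'=\frac1B\sum_t(z_tu+ab_1)\Big(z_t+\frac a{20}\Big)\longrightarrow u+\beta b_1,\qquad\beta=\frac{a^2}{20}.
$$

The distribution of this average does not depend on $H$. The error of the limiting direction is

$$
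\frac{399}{400}\cdot\frac{\beta^2}{\|u+\beta b_1\|_2^2}>\frac{\beta^2}2=\frac{a^4}{800}>10^{-4\mathcal T-11}.\qquad\square
$$

### 6.3 Proof of Proposition 4.2

*Proof.* **The instance.** Keep $a=10^{-\mathcal T-2}$. Take $u=(0,1,\dots,1)/\sqrt{399}$ and $\mu=\sqrt{400/399}$. Define

$$
M_0=a/B,\qquad\sigma_j=a+2M_{j-1},\qquad M_j=(\sigma_j+M_{j-1})/2 .
$$

Then $M_j+a=(3/2)^j(M_0+a)$. Since $(3/2)^6>10$, the first index $L$ with $M_L>10^{-4}$ satisfies $L\le6\mathcal T$. Put $h_0=H-L\ge2$.

Leave the epochs before $h_0$ clean. In epoch $h_0$, corrupt one sample by $ab_1$. In epoch $h_0+j$, for $1\le j\le L$, corrupt every sample by $\sigma_jb_1$. All amplitudes are at most $S=1/500$.

**The assumptions hold.** We claim that almost surely each $u_h$, $h\ge1$, is a multiple of $u+m_hb_1$ with $|m_h|\le S$. The first epoch is clean, so $m_1=0$.

Suppose the claim holds for $m=m_{h-1}$. Then $\alpha=m^2/(1+m^2)\le S^2$, so (1) holds in epoch $h$. By Lemma 3.2, clean samples are unaltered, and a sample with $s_t=\sigma b_1$ has $\hat s_t^\tau=p^\tau b_1$ for scalars $p^\tau$. Substituting in Algorithm 1 gives

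$$
p^0=0,\qquad p^\tau=\mathrm{Thresh}_{\zeta^\tau}\big((1-\alpha)(\sigma-mz_t)+\alpha p^{\tau-1}\big).\tag{5}
$$

Hence $p^\tau$ lies between $0$ and $\sigma-mz_t$. Put $f_t=z_t(\sigma-p^{\mathcal T})$, with $f_t=0$ for clean samples. Then $|f_t|\le\max(\sigma,|m|)\le S$ and $y_t=z_t(u+f_tb_1)$. The power step gives

$$
m_h=\frac{\sum_t(1+mf_t)f_t}{\sum_t(1+mf_t)}.\tag{6}
$$

This is an average of the $f_t$ with weights in $[1-S^2,1+S^2]$, so $|m_h|\le S$.

**The error grows.** By Hoeffding's inequality, with probability at least $1-2He^{-B/1250}$ the fraction of positive signs is within $1/50$ of $1/2$ in every epoch. On this event we show that

$$
\big||m_{h_0+j}|-M_j\big|\le M_j/10\qquad(0\le j\le L).
$$

In epoch $h_0$ we have $m=0$, and (5) leaves the single corruption in place. So $|m_{h_0}|=a/B=M_0$.

For the inductive step write $M=M_{j-1}\le10^{-4}$, $\sigma=a+2M$, $m=m_{h_0+j-1}$ and $k=|m|\in[0.9M,1.1M]$. Since $Z=(k+k^2/\sqrt{399})/(1+k^2)$,

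$$
a+1.7M\le\zeta^{\mathcal T}\le a+2.3M .
$$

There are two cases in (5).

- If $mz_t>0$, then $0<\sigma-k\le a+1.1M<\zeta^{\mathcal T}$. Every $p^\tau$ is zero, so $\operatorname{sign}(m)f_t=\sigma$.
- If $mz_t<0$, then $(1-\alpha)(\sigma+k)\ge\sigma+k-k^2\ge a+2.8M>\zeta^{\mathcal T}$. Hence $(1-\alpha)(\sigma+k)\le p^{\mathcal T}\le\sigma+k$, and $\operatorname{sign}(m)f_t$ is within $\alpha(\sigma+k)\le10^{-5}\sigma$ of $k$.

Replacing the weights in (6) by $1$ changes the average by at most $2S^2\sigma/(1-S^2)\le10^{-5}\sigma$. Using $\sigma\le2M_j$ and $M\le M_j$, we obtain

$$
\Big|\operatorname{sign}(m)\,m_{h_0+j}-\frac{\sigma+M}2\Big|\le\frac\sigma{50}+\frac M{20}+2\cdot10^{-5}\sigma\le\frac{M_j}{10}.
$$

This completes the induction. At $j=L$ it gives $|m_H|>0.9\cdot10^{-4}$, and therefore $\alpha_H>10^{-9}$. □
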